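# An Energy Identity for the Inexact Uzawa Algorithm and a Short Proof of Its Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Ito, Xiang and Zou for the inexact Uzawa algorithm with two variable relaxation parameters. Completing one square expresses the energy lost in an iteration in terms of the step just taken, and the theorem follows without any eigenvalue analysis of the error propagation. We also recover their rate estimate with the same constants, and obtain a range of damping factors that does not depend on the Schur complement preconditioner.

## 1. Introduction

This paper concerns the iterative solution of the generalized saddle-point system
$$
\begin{pmatrix}A&B\\ B^t&-D\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}
$$
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (spd), $B\in\mathbb R^{n\times m}$, and $D$ is symmetric positive semi-definite. The Schur complement $S=B^tA^{-1}B+D$ is assumed to be spd.

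Inexact Uzawa methods solve (1.1) without applying $A^{-1}$. For fixed parameters they are well understood; see [2], [4], [10], and for $D\ne0$ also [3], [8]. The estimates of [3], [8] use norms built from the scaled preconditioners, so they do not carry over directly when the scaling changes at every step.

Hu and Zou [6] introduced self-updating parameters for $D=0$, and Ito, Xiang and Zou [7] treated general $D$. Given spd preconditioners $\hat A,\hat S$ and damping factors $\theta_i>0$, put $H=B^t\hat A^{-1}B+D$. Their method is the following.

**Algorithm 1.** For $i=0,1,\dots$:

1. Set $f_i=f-Ax_i-By_i$, $r_i=\hat A^{-1}f_i$ and $\omega_i=\langle f_i,r_i\rangle/\langle Ar_i,r_i\rangle$.
2. Set $x_{i+1}=x_i+\omega_ir_i$.
3. Set $g_i=B^tx_{i+1}-Dy_i-g$, $s_i=\hat S^{-1}g_i$ and $\tau_i=\theta_i\langle g_i,s_i\rangle/\langle Hs_i,s_i\rangle$.
4. Set $y_{i+1}=y_i+d_i$, where $d_i=\tau_is_i$.

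A correction is taken to be zero when its residual vanishes.

The main theorem of [7], which is Theorem 3.1 both there and here, gives a bound on $\theta_i$ that ensures convergence. Its proof in [7] follows the plan of [6]. The Kantorovich inequality and a lemma of Bank, Welfert and Yserentant [1] are used to replace the nonlinear update of $y_i$ by a matrix $Q_i$. The error propagation is then reduced by a singular value decomposition to a symmetric block matrix $F_i$, and the two ends of its spectrum are estimated separately. A similar linearization is used in [9]. We know of no other proof of the theorem.

We keep the error measure $E_i$ of [7], but compute its decrease directly. This gives
$$
E_i-E_{i+1}\ \ge\ \frac{2}{\theta_i}\langle Hd_i,d_i\rangle-\langle Md_i,d_i\rangle
$$
with a fixed matrix $M$. Only the actual step $d_i$ appears, so the iteration need not be linearized. The matrices $Q_i$ and $F_i$ occur in Section 3 only because the statements of [7] refer to them, and the bound $\|F_i\|<1$ comes from the same identity. No result of the cited papers is assumed.

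We write $|z|_C^2=\langle Cz,z\rangle$, use $\|\cdot\|$ for the spectral norm, and order symmetric matrices by their quadratic forms. The remaining notation is collected below. Apart from $M$ and $E_i$, the symbols are those of [7].

| Symbol | Meaning |
|---|---|
| $\kappa_1,\ \alpha$ | $\kappa_1=\lambda_{\max}(\hat A^{-1}A)/\lambda_{\min}(\hat A^{-1}A)$, $\ \alpha=(\kappa_1-1)/(\kappa_1+1)$ |
| $\kappa_2,\ \beta$ | $\kappa_2=\lambda_{\max}(\hat S^{-1}H)/\lambda_{\min}(\hat S^{-1}H)$, $\ \beta=(\kappa_2-1)/(\kappa_2+1)$ |
| $\lambda,\ \lambda_0$ | $0<\lambda\le1\le\lambda_0$ and $\lambda\hat A\le A\le\lambda_0\hat A$ |
| $c_0$ | least $c_0\ge0$ with $B^t\hat A^{-1}B\le c_0D$; if there is none, $c_0=\infty$ and formulas are read as limits |
| $\delta_1,\ \delta_2$ | $\delta_1=\frac{\lambda_0+c_0}{\lambda_0(1+c_0)}$, $\ \delta_2=\frac{\lambda+c_0}{\lambda(1+c_0)}$ |
| $R$ | any square matrix with $RR^t=S$ |
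| $M$ | $S+(\kappa_1-1)B^tA^{-1}B$ |
| $E_i$ | $\alpha\lvert f_i\rvert_{A^{-1}}^2+\lvert y-y_i\rvert_S^2$ |

## 2. Basic formulation

Let $e_i=y-y_i$, and let $p_i=f-Ax_{i+1}-By_i$ be the residual left by step 2. By (1.1), $x-x_{i+1}=A^{-1}(p_i-Be_i)$ and $g_i=De_i-B^t(x-x_{i+1})$. Hence
$$
g_i=Se_i-B^tA^{-1}p_i,\qquad f_{i+1}=p_i-Bd_i,\qquad e_{i+1}=e_i-d_i. \tag{2.1}
$$

### 2.1 The two relaxation steps

The following facts are elementary. Parts (a) and (c) are the usual steepest descent estimates, and (b) appears in [7].

**Lemma 2.1.** *With $\eta=\delta_1(1-\beta^2)$, we have*

- (a) $|p_i|_{A^{-1}}\le\alpha|f_i|_{A^{-1}}$;
- (b) $\delta_1H\le S\le\delta_2H$;
- (c) $\langle g_i,d_i\rangle=|d_i|_H^2/\theta_i\ge\eta\,\theta_i|g_i|_{S^{-1}}^2$.

*Proof.* (a) By the choice of $\omega_i$,
$$
|p_i|_{A^{-1}}=\min_\omega|(I-\omega\hat A^{-1}A)A^{-1}f_i|_A .
$$
The matrix $\hat A^{-1}A$ is self-adjoint in the $A$-inner product. If $1/\omega$ is the mean of its extreme eigenvalues, then $I-\omega\hat A^{-1}A$ has $A$-norm $\alpha$.

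(b) Put $X=B^t\hat A^{-1}B$. Then
$$
H-(1-\lambda_0^{-1})X\le S\le H+(\lambda^{-1}-1)X,
$$
and it remains to insert $X\le\frac{c_0}{1+c_0}H$.

(c) The vector $d_i/\theta_i$ is the $H$-orthogonal projection of $H^{-1}g_i$ onto the span of $s_i$, which gives the equality. As in (a), the projection error is at most $\beta|g_i|_{H^{-1}}$. By Pythagoras, $|d_i/\theta_i|_H^2\ge(1-\beta^2)|g_i|_{H^{-1}}^2$, and $H^{-1}\ge\delta_1S^{-1}$ by (b). $\square$

### 2.2 The energy identity

**Lemma 2.2.** *Let $K$ be any matrix with $KK^t=B^tA^{-1}B$. For arbitrary vectors $u,v,d$ of matching sizes, put*
$$
h=Rv-\sqrt\alpha\,Ku,\qquad u'=\alpha u-\sqrt\alpha\,K^td,\qquad v'=v-R^td. \tag{2.2}
$$
*Then*
$$
|u|^2+|v|^2-|u'|^2-|v'|^2=\kappa_1|u-u'|^2+2\langle h,d\rangle-|d|_M^2. \tag{2.3}
$$

*Proof.* With $a=\sqrt\alpha K^td$, we have
$$
\begin{aligned}
|u|^2-|u'|^2&=(1-\alpha^2)|u|^2+2\alpha\langle u,a\rangle-|a|^2,\\
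|v|^2-|v'|^2&=2\langle h,d\rangle+2\langle u,a\rangle-|d|_S^2 .
\end{aligned}
$$
Since $1+\alpha=\kappa_1(1-\alpha)$, the sum equals
$$
\kappa_1|(1-\alpha)u+a|^2+2\langle h,d\rangle-|d|_S^2-(\kappa_1+1)|a|^2 .
$$
Finally, $(1-\alpha)u+a=u-u'$ and $(\kappa_1+1)|a|^2=(\kappa_1-1)|K^td|^2$. $\square$

The relations (2.1) are an instance of (2.2). Take $K=B^tA^{-1/2}$, $d=d_i$ and
$$
u=u_i:=\alpha^{-1/2}A^{-1/2}p_i,\qquad v=v_i:=R^te_i .
$$
(If $\alpha=0$, then $p_i=0$ and we set $u_i=0$.) Then $u'=\sqrt\alpha A^{-1/2}f_{i+1}$ and $v'=R^te_{i+1}$. Using Lemma 2.1(a), we get
$$
h=g_i,\qquad |u'|^2+|v'|^2=E_{i+1},\qquad |u_i|^2+|v_i|^2\le E_i. \tag{2.4}
$$
Thus $E_{i+1}\le E_i$ as soon as $|d_i|_M^2\le2\langle g_i,d_i\rangle$. Any margin in this inequality gives a contraction.

**Lemma 2.3.** *There is $c>0$, depending only on $\alpha$ and $\eta$, such that if*
$$
|d_i|_M^2\le\sigma_i\langle g_i,d_i\rangle\quad\text{for some }\sigma_i\in[\theta_i,2), \tag{2.5}
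$$
*then $E_{i+1}\le\big(1-c\,\theta_i(2-\sigma_i)\big)E_i$. If (2.5) holds for all $i$ and*
$$
\sum_i\theta_i(2-\sigma_i)=\infty, \tag{2.6}
$$
*then $(x_i,y_i)\to(x,y)$. The convergence is linear when the terms of (2.6) are bounded away from zero.*

*Proof.* In the setting of (2.4), let $z=(|u-u'|^2+\langle g_i,d_i\rangle)^{1/2}$. By (2.3),
$$
|u|^2+|v|^2-E_{i+1}\ge\tfrac12(2-\sigma_i)z^2 .
$$
To bound $u$ and $v$ by $z$, rewrite (2.2) as
$$
(1-\alpha)u=(u-u')-\sqrt\alpha K^td_i,\qquad v=R^{-1}g_i+\sqrt\alpha R^{-1}Ku .
$$
As $KK^t\le S\le M$, we have $|K^td_i|^2\le2z^2$ and $\|R^{-1}K\|\le1$. Hence $|u|\le3z/(1-\alpha)$, and $|v|\le z/\sqrt{\eta\theta_i}+|u|$ by Lemma 2.1(c). Since $\theta_i<2$, this gives $\theta_i(|u|^2+|v|^2)\le Cz^2$ with $C=2/\eta+54/(1-\alpha)^2$. The contraction follows with $c=1/(2C)$.

Under (2.6) we get $E_i\to0$. Since $|p_i|_{A^{-1}}^2+|e_i|_S^2\le E_i$, both $e_i$ and $x-x_{i+1}=A^{-1}(p_i-Be_i)$ are $O(\sqrt{E_i})$. $\square$

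## 3. Convergence analysis

We first recall the objects in which [7] states its theorem. Let $Q_i$ be any spd matrix with
$$
Q_id_i=g_i,\qquad \theta_i(1-\beta)Q_i\le H\le\theta_i(1+\beta)Q_i. \tag{3.1}
$$
The matrix $Q_i=G_i/\theta_i$ of [7] is of this kind; see also Remark 3.2. For $K$ as in Lemma 2.2, let
$$
F_i=\begin{pmatrix}\alpha(I+K^tQ_i^{-1}K)&\sqrt\alpha\,K^tQ_i^{-1}R\\ \sqrt\alpha\,R^tQ_i^{-1}K&R^tQ_i^{-1}R-I\end{pmatrix},\qquad \rho_i=\|F_i\|.
$$
In the notation (2.2), this definition says that
$$
F_i\begin{pmatrix}u\\-v\end{pmatrix}=\begin{pmatrix}u'\\ v'\end{pmatrix}\quad\text{with } d=Q_i^{-1}h. \tag{3.2}
$$
The number $\rho_i$ does not depend on $K$. Indeed, two choices of $K$ differ by an orthogonal right factor after padding with zero columns. Padding only appends a block $\alpha I$ to $F_i$, whose norm is already at least $\alpha$.

In [7], $K$ is a square factor $L$ of $B^tA^{-1}B=LL^t$, denoted there by $U\Sigma_0$, and $c_1\ge0$ is a number with
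$$
L^tQ_i^{-1}L\le c_1R^tQ_i^{-1}R. \tag{3.3}
$$
We allow any square factor $L$, and $c_1$ may depend on $i$. Put
$$
\gamma_i=\theta_i(1+\beta)\delta_2,\qquad \sigma_i=\gamma_i\big(1+c_1(\kappa_1-1)\big).
$$

**Theorem 3.1** (Ito, Xiang and Zou). *Suppose that*
$$
\theta_i(1+\beta)\delta_2<\frac{2(1-\alpha)}{1-\alpha+2c_1\alpha}. \tag{3.4}
$$
*Then $\rho_i=\|F_i\|<1$, and*
$$
E_{i+1}\le\rho_i^2\big(|u_i|^2+|v_i|^2\big)\le\rho_i^2E_i. \tag{3.5}
$$
*If (3.4) holds for all $i$, Algorithm 1 converges whenever $\prod_i\rho_i=0$ or (2.6) holds. In particular, it converges linearly if $\theta_i$ and $c_1$ do not depend on $i$.*

*Proof.* Since $\kappa_1-1=2\alpha/(1-\alpha)$, condition (3.4) says exactly that $\sigma_i<2$.

By Lemma 2.1(b) and (3.1), $S\le\gamma_iQ_i$, that is, $\|Q_i^{-1/2}R\|^2\le\gamma_i$. Then (3.3) gives $\|Q_i^{-1/2}L\|^2\le c_1\gamma_i$. Therefore
$$
S\le\gamma_iQ_i,\qquad B^tA^{-1}B\le c_1\gamma_iQ_i,\qquad M\le\sigma_iQ_i. \tag{3.6}
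$$
For $h=Q_id$, the right side of (2.3) is thus at least
$$
\kappa_1|u-u'|^2+(2-\sigma_i)|d|_{Q_i}^2 .
$$
This is positive unless $d=0$ and $u=u'$, in which case (2.2) forces $u=0$ and $v=0$. By (3.2), $F_i$ shortens every nonzero vector, so $\rho_i<1$.

Estimate (3.5) is (3.2) applied to (2.4). If $\prod_i\rho_i=0$, it gives $E_i\to0$, and hence convergence as in Lemma 2.3. Finally, (3.6) and $Q_id_i=g_i$ give (2.5), so Lemma 2.3 yields the remaining claims. $\square$

**Remark 3.1.** In [7], convergence is inferred directly from $\rho_i<1$ and (3.5), so a condition such as $\prod_i\rho_i=0$ is tacit there. Some condition is necessary. For $\hat A=A$, $\hat S=S$ and $\lambda=\lambda_0=1$, we have $\sigma_i=\theta_i$ and $e_{i+1}=(1-\theta_i)e_i$. If $e_0\neq0$ and all $\theta_i\in(0,2)\setminus\{1\}$, then (3.4) holds, but the iteration converges if and only if (2.6) holds.

**The rate of convergence.** For completeness we also derive Theorem 3.2 of [7]. Here we use the standard device of eliminating an eigenvector to obtain a scalar equation, as in [2], [3], [8], [10].

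**Theorem 3.2** (Ito, Xiang and Zou). *Let $\mu\in(\alpha,1)$ and $\tilde\mu\in[\beta,1)$, and define $\Gamma$ by*
$$
\frac1\Gamma=\frac1{1+\mu}+\frac{\alpha c_1}{\mu-\alpha}.
$$
*Suppose that*
$$
\gamma_i\le\Gamma,\qquad (1-\tilde\mu)\Big(1+\frac{\alpha}{\alpha+\beta}c_1\Gamma\Big)\le\theta_i\delta_1(1-\beta),
$$
*where $\alpha/(\alpha+\beta)$ is read as $0$ if $\alpha=0$. Then $-\tilde\mu I\le F_i\le\mu I$, so that $\rho_i\le\max\{\mu,\tilde\mu\}$.*

*Proof.* Suppose that $F_i$ has an eigenvalue $t\notin[-\tilde\mu,\mu]$, with eigenvector $(u,-v)$. Then $t\ne\alpha$. As $\mu<1$, the bound $\gamma_i\le\Gamma$ implies (3.4), so $t>-1$. By (3.2),
$$
(\alpha-t)u=\sqrt\alpha K^td,\qquad (1+t)v=R^td .
$$
Hence $d\ne0$, and we may normalize $|d|_{Q_i}=1$. Then
$$
1=\langle h,d\rangle=\frac{|d|_S^2}{1+t}+\frac{\alpha|K^td|^2}{t-\alpha}. \tag{3.7}
$$
By Lemma 2.1(b), (3.1) and (3.6), we have $\theta_i\delta_1(1-\beta)\le|d|_S^2\le\Gamma$ and $|K^td|^2\le c_1\Gamma$. If $t>\mu$, the right side of (3.7) is less than $1$ by the definition of $\Gamma$. If $t<-\tilde\mu$, it is greater than
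$$
\frac{\theta_i\delta_1(1-\beta)}{1-\tilde\mu}-\frac{\alpha}{\alpha+\beta}c_1\Gamma\ \ge\ 1 .
$$
Both cases are impossible. $\square$

**A range independent of $\hat S$.** The factor $1+\beta$ in (3.4) comes from the matrix $Q_i$. It disappears when Lemma 2.3 is applied directly.

**Corollary 3.1.** *Let $\Lambda\ge1$ satisfy $M\le\Lambda H$; one may always take*
$$
\Lambda=\frac{\lambda+\kappa_1c_0}{\lambda(1+c_0)}\le\frac{\kappa_1}{\lambda}.
$$
*If the $\theta_i$ stay in a compact subset of $(0,2/\Lambda)$, then Algorithm 1 converges linearly for every spd $\hat S$.*

*Proof.* By Lemma 2.1(c), $|d_i|_M^2\le\Lambda|d_i|_H^2=\Lambda\theta_i\langle g_i,d_i\rangle$. So (2.5) holds with $\Lambda\theta_i$ in place of $\sigma_i$. The stated value of $\Lambda$ follows from $M\le H+(\kappa_1/\lambda-1)X$, with $X$ as in the proof of Lemma 2.1(b). $\square$

**Remark 3.2.**

1. For $D=0$, Corollary 3.1 allows $\theta_i<2\lambda/\kappa_1$. In that case (3.4) with $c_1=1$ allows $\theta_i<2\lambda/((1+\beta)\kappa_1)$, and Corollary 3.1 of [7] allows $\theta_i\le\lambda/\kappa_1$.

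2. A matrix satisfying (3.1) always exists, as observed in [1]. Put $a=H^{-1/2}g_i$ and $b=H^{1/2}d_i/\theta_i-a$. The proof of Lemma 2.1(c) gives $|b|\le\beta|a|$. So $b=Za$, where $Z$ is a multiple of the identity or of a Householder reflection and $\|Z\|\le\beta$. Then $Q_i^{-1}=\theta_iH^{-1/2}(I+Z)H^{-1/2}$ satisfies (3.1). Neither Section 2 nor Corollary 3.1 uses this.

3. Expanding the squared multiplier error is the classical way to analyse the exact Uzawa method [5]. Lemma 2.2 adds the observation that, with the weight $\alpha$ used in [7], the cross terms caused by the inexact solve combine into a single square.

## 4. Nonlinear preconditioners

The relations (2.1) hold however $x_{i+1}$ and $d_i$ are computed. Beyond them, Lemma 2.3 uses only Lemma 2.1(a) and the bound $\langle g_i,d_i\rangle\ge\eta\theta_i|g_i|_{S^{-1}}^2$ for some fixed $\eta>0$. It therefore also applies to Algorithm 2 of [7], in which $r_i=\Psi_A(f_i)$ and the denominator of $\tau_i$ is replaced by
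$$
N_i=\langle\Psi_A(Bs_i),Bs_i\rangle+\langle Ds_i,s_i\rangle .
$$
Here $\Psi_A$ is any map satisfying $|\Psi_A(\xi)-A^{-1}\xi|_A\le\delta|\xi|_{A^{-1}}$ for all $\xi$, and the same bound with $\delta_0$ on the range of $B$, where $\delta,\delta_0\in(0,1)$.

Take $\alpha=\delta$ and $\kappa_1=(1+\delta)/(1-\delta)$. Comparing $\omega_i$ with $\omega=1$ gives Lemma 2.1(a). By the Cauchy–Schwarz inequality,
$$
(1-\delta_0)|s_i|_S^2\le N_i\le(1+\delta_0)|s_i|_S^2 .
$$
For $g_i\ne0$ we have $\langle g_i,d_i\rangle=\theta_i\langle g_i,s_i\rangle^2/N_i$, so the upper bound and the equivalence of norms supply $\eta$. The lower bound gives
$$
|d_i|_M^2\le\kappa_1|d_i|_S^2\le\frac{\kappa_1\theta_i}{1-\delta_0}\langle g_i,d_i\rangle .
$$
By Lemma 2.3, that algorithm converges linearly whenever the $\theta_i$ stay in a compact subset of $\big(0,\,2(1-\delta_0)(1-\delta)/(1+\delta)\big)$.

## References

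[1] R. E. Bank, B. D. Welfert and H. Yserentant, A class of iterative methods for solving saddle point problems, *Numer. Math.* 56 (1990), 645–666.

[2] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Analysis of the inexact Uzawa algorithm for saddle point problems, *SIAM J. Numer. Anal.* 34 (1997), 1072–1092.

[3] L. Chen and Y. Wu, Convergence analysis for a class of iterative methods for solving saddle point systems, arXiv:1710.03409.

[4] H. C. Elman and G. H. Golub, Inexact and preconditioned Uzawa algorithms for saddle point problems, *SIAM J. Numer. Anal.* 31 (1994), 1645–1661.

[5] M. Fortin and R. Glowinski, *Augmented Lagrangian Methods*, North-Holland, Amsterdam, 1983.

[6] Q. Hu and J. Zou, An iterative method with variable relaxation parameters for saddle-point problems, *SIAM J. Matrix Anal. Appl.* 23 (2001), 317–338.

[7] K. Ito, H. Xiang and J. Zou, An inexact Uzawa algorithm for generalized saddle-point problems and its convergence, arXiv:1408.5547.

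[8] M. Neumüller and I. Smears, Time-parallel iterative solvers for parabolic evolution equations, arXiv:1802.08126.

[9] H. Shen and H. Xiang, Adaptive Uzawa algorithm for nonsymmetric generalized saddle point problem, arXiv:1408.5550.

[10] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, *Math. Comp.* 71 (2002), 479–505.
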